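# Learning Latent Dirichlet Allocation with Arbitrary Topics

Claude

*Autonomous unpublished manuscript*

## Abstract

We study latent Dirichlet allocation (LDA) when nothing is assumed about the topics. They may be linearly dependent, outnumber the words, or lie arbitrarily close together. Known polynomial-time algorithms need a structural condition, such as full rank or anchor words.

We show that no such condition is needed. For $k$ topics, $d$ words and known Dirichlet concentration $\alpha$, we recover the topics and their weights to transportation distance $\epsilon$ in time $\mathrm{poly}(d,k)\,\epsilon^{-O(1+\alpha)}$, from documents of $O(\epsilon^{-2}\log k)$ words. We also learn the law of length-$L$ documents in total variation, in time $\mathrm{poly}(d,k,1/\epsilon)(2L)^{O(1+\alpha)}$. Both algorithms are fully polynomial for bounded $\alpha$. For topic recovery we prove lower bounds matching the document length and, when $\alpha\le\log k$, the order of the exponent. At small fixed accuracy, recovery in polynomial time is possible exactly when $\alpha=O(\log k)$ and documents have $\Omega(\log k)$ words.

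## 1 Introduction

In the LDA model of Blei et al. [2003], a topic is a distribution over words. Each document blends the topics in proportions drawn from a Dirichlet distribution, and its words are independent draws from the blend. Efficient algorithms with guarantees exist when the topics are well conditioned, or when each topic has a word of its own. To our knowledge, it has remained open whether LDA can be learned in polynomial time with **arbitrary topics**.

For example, suppose that one topic is the average of two others. The topic matrix is then singular. Moreover, a document devoted to the third topic has the same law as a document split evenly between the first two, however long it is. So we cannot find the topics by picking out pure documents. The third topic shows up only through how often the different blends occur.

**Main contributions:** We give an algorithm that recovers arbitrary topics from documents of logarithmic length, and that also learns the distribution of documents. It alternates two steps. The first takes a rough model of single-topic strings of length $t-1$ and uses it to extract, from mixed documents, very accurate statistics of single-topic strings of length $t$. The second turns those statistics into a model of length $t$. The first step gains more accuracy than the second loses, so errors do not compound as $t$ grows.

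We then prove two information-theoretic lower bounds for topic recovery. Shorter documents do not suffice, and the dependence on the concentration cannot be removed even with documents of unlimited length.

### 1.1 Related Work

**Topic models under structural conditions:** Anandkumar et al. [2012, 2014] learn LDA from three-word moments when the topic matrix has full column rank. Arora et al. [2012] assume anchor words, and Bansal et al. [2014] assume catchwords and dominant topics. Results for more topics than words need structured or randomly perturbed parameters [Anandkumar et al., 2015; Bhaskara et al., 2014].

**Arbitrary topics:** Rabani et al. [2014], Li et al. [2015], and Fan and Li [2023] study documents with a single topic each. With $2k-1$ words per document, their sample sizes are exponential in $k$. Li et al. also learn the law of the blend under an arbitrary prior, again at exponential cost. Nguyen [2015], Do et al. [2025], and the preprint [arXiv:2612.41741] prove identifiability results and convergence rates for Bayesian or likelihood methods. In particular, Do et al. relate the moments of LDA to those of the single-topic mixture. Our first step makes this relation computationally effective at high order.

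**Techniques:** The generating function (1) is classical [Cifarelli and Regazzini, 1990]. Its low-order cumulants were used for LDA by Podosinnikova et al. [2015]. Inverting it is a form of decompounding [Buchmann and Grübel, 2003], and we expand around a current estimate as in Newton's method for power series [Brent and Kung, 1978].

Our second step uses two moment matrices with common components, one of them reweighted by a single word. Ray et al. [2016] use this pair to isolate one topic, building on Anandkumar et al. [2012]. We form it from features of long strings. Polynomial-time use of high-order moments in Gaussian problems was developed by Liu and Li [2022] and Diakonikolas and Kane [2024]. For recent work on such problems, see [arXiv:2612.38154] and Diakonikolas et al. [2026].

We also draw on observable operators [Hsu et al., 2012] and on query algorithms for sequence models [Kakade et al., 2023; Liu and Moitra, 2025]. Solving a convex program along a whole string, and enlarging the basis when it fails, appears in Golowich et al. [2025]. Those query algorithms can condition on prefixes of their choice, whereas we see only random documents.

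## 2 Basic Idea and Algorithm

**Setting:** The topics $\mu_1,\dots,\mu_k$ are distributions on $[d]$, with $k\ge2$. They have positive weights $w_i$ summing to one, and the concentration is $\alpha>0$. A document is generated by drawing $\theta\sim\mathrm{Dirichlet}(\alpha w_1,\dots,\alpha w_k)$ and then $L$ independent words from $\sum_i\theta_i\mu_i$. Let $P_t$ be the law of its first $t$ words.

The learner receives independent documents and knows $k$; an upper bound suffices. As in spectral algorithms for LDA, it also knows $\alpha$. We count real arithmetic operations and treat symmetric eigendecomposition as a polynomial-time primitive. Logarithms are natural, and $0<\epsilon,\delta\le1/2$.

**Pure strings:** Our intermediate target is the law of $t$ words drawn from one random topic:
$$M_t=\sum_{i=1}^k w_i\,\mu_i^{\otimes t}.$$
We write $M(x)=M_{|x|}(x)$, and $M(\cdot\mid x)$ for the law of the next word.

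**Tables:** In the Chinese restaurant process, customer $s+1$ joins a table of size $b$ with probability $b/(s+\alpha)$, and opens a new table with probability $\alpha/(s+\alpha)$. A document can be generated by seating its $L$ positions in this way, and independently filling each table of size $b$ with a draw from $M_b$ [Blackwell and MacQueen, 1973]. The learner does not see the seating.

### 2.1 General Procedure

Define
$$g_s=\frac{\alpha(\alpha+1)\cdots(\alpha+s-1)}{s!},\qquad K_t=\sum_{s=0}^t g_s=\prod_{j=1}^t\Big(1+\frac\alpha j\Big)\le (et)^\alpha .$$

**Theorem 1.** *There is an algorithm that uses $\mathrm{poly}(d,k,L,K_L,1/\epsilon,\log(1/\delta))$ time and documents, and returns a distribution $\hat M$ on $[d]^L$ with $\mathrm{TV}(\hat M,M_L)\le\epsilon$ with probability at least $1-\delta$. The next-word probabilities of $\hat M$ are computable within the same time bound.*

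The two steps of the algorithm communicate through queries. A *query of length $t$* is an efficiently computable, possibly randomized, function $f:[d]^t\to[-1,1]$. An answer has *tolerance* $\tau$ if it is within $\tau$ of $\mathbb E_{M_t}f$, where the expectation includes the randomness of $f$.

#### 2.1.1 The Unmixing Method

---
**Algorithm 1: A signed sample of length $t$**

*Input:* documents, a distribution $\hat M$ on $[d]^{t-1}$, and an integer $r\ge1$.
*Output:* a sign $\sigma\in\{-1,0,1\}$ and a string $X\in[d]^t$.

1. Let $\kappa=K_t^2-1$. Draw $j\in\{1,\dots,r\}$ with probability proportional to $\kappa^j/j$.
2. Repeat the following independently $j$ times.
   - Draw $(s,s')\in\{0,\dots,t\}^2\setminus\{(0,0)\}$ with probability $g_sg_{s'}/\kappa$.
   - Collect the first $s$ words of a fresh document.
   - Seat $s'$ customers in a new restaurant. For each table of size $b<t$, collect the first $b$ words of a fresh draw from $\hat M$.
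3. If some table has size $t$, or the number of collected words is not $t$, return $\sigma=0$ and any $X$.
4. Otherwise return $\sigma=(-1)^{j-1+\#\text{tables}}$ and the collected words in uniformly random order.

---

**Theorem 2.** *Let $t\le L$, and suppose $\mathrm{TV}(\hat M,M_{t-1})\le\epsilon_0\le1/(8\alpha t)$. Put $R=(t/\alpha)\sum_{j=1}^r\kappa^j/j$. Then $R\le2rt^2K_t^{2r}$, and every query $f$ of length $t$ satisfies*
$$\big|R\,\mathbb E[\sigma f(X)]-\mathbb E_{M_t}f\big|\le4t^2\epsilon_0\,(4\alpha t\epsilon_0)^r .$$

Thus a constant $r$ raises the error of $\hat M$ to any fixed power, at polynomial cost. The proof is in Appendix B. Here we explain the method when $\hat M$ is exact.

For a distribution $F$ on $[d]^s$, write $F(z)=\sum_xF(x)z_{x_1}\cdots z_{x_s}$. Appendix A verifies the power series identity
$$G:=\sum_{s\ge0}g_sP_s(z)=e^{\Lambda},\qquad\text{where}\quad\Lambda:=\alpha\sum_{s\ge1}\frac{M_s(z)}s. \tag{1}$$
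Let $\hat M_s$ be the law of the first $s$ words under $\hat M$, and put $\hat\Lambda=\alpha\sum_{1\le s<t}\hat M_s(z)/s$.

**Lemma 3.** *If $\hat M=M_{t-1}$, then the degree-$t$ part of $Ge^{-\hat\Lambda}$ is $(\alpha/t)M_t(z)$.*

*Proof.* We have $Ge^{-\hat\Lambda}=e^{\Lambda-\hat\Lambda}$, and the lowest-degree term of $\Lambda-\hat\Lambda$ is $(\alpha/t)M_t(z)$. ∎

Documents give samples from $G$, and tables with negative signs give samples from $e^{-\hat\Lambda}$. Through degree $t$, each has total weight at most $K_t$. Dividing by $e^{\hat\Lambda}$ is what keeps the weight small. Expanding $\log G$ directly in powers of $G-1$ represents $M_t$ with total weight $2^t-1$ already when $\alpha=1$.

#### 2.1.2 The Feature Method

We now learn $M_t$ from queries. Put $\ell=\lfloor t/2\rfloor$, so that $\ell+1\le t$. Define
$$v_0=(\sqrt{w_i})_{i\le k},\qquad D_a=\mathrm{diag}(\mu_i(a))_{i\le k},\qquad D_x=D_{x_1}\cdots D_{x_s},\qquad v(x)=D_xv_0 .$$
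Then $M(xuy)=\langle v(x),D_uv(y)\rangle$ for all strings $x,u,y$.

**Features:** A *feature of length $j$* is a function $\phi:[d]^j\to[-1,1]$, together with an efficient randomized evaluator whose output on $x$ lies in $[-1,1]$ and has mean $\phi(x)$. Its vector is $m(\phi)=\sum_x\phi(x)v(x)$, which has norm at most one. The feature $xb\mapsto\phi(x)1\{b=a\}$ has vector $D_am(\phi)$.

For features of length at most $\ell$, the inner product $\langle m(\phi),m(\phi')\rangle$ is the expectation of a query: run the two evaluators independently on disjoint blocks of words, and multiply. Factoring a Gram matrix therefore recovers these vectors up to a common orthogonal map.

We maintain a list $\mathcal F_j$ of features for each length $j\le\ell$. Let $A_j$ have columns $m(\phi)$ for $\phi\in\mathcal F_j$, and let $B_{j,a}=D_aA_j$ for $j<\ell$. Hats denote estimates.

**A predictor:** For $h\in\mathbb R^d$, let $\mathcal N(h)$ be its positive part normalized to sum to one, or the uniform distribution if the positive part is zero. We define next-word probabilities $Q(\cdot\mid x)$ by induction on $s=|x|$. Put $q_j=Q(x_j\mid x_{<j})$, and solve the ridge regression problem
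$$J(x)^2=\min_{c_0,\dots,c_s}\ \sum_{j=0}^s\big(\|e_j\|^2+\lambda^2\|c_j\|^2\big), \tag{2}$$
where
$$e_0=\hat v_0-\hat A_0c_0,\qquad e_j=q_j^{-1}\hat B_{j-1,x_j}c_{j-1}-\hat A_jc_j .$$
Let $c(x)$ be the last block $c_s$ of the minimizer. For $s<\ell$, set
$$h_a(x)=\langle\hat v_0,\hat B_{s,a}c(x)\rangle,\qquad Q(a\mid x)=(1-\rho)\,\mathcal N(h(x))_a+\rho/d. \tag{3}$$
This defines a distribution $Q$ on $[d]^\ell$. We write $Q(x)$ for the probability of a prefix $x$, and call $x$ *good* if $J(x)\le\rho$.

For $z\in[d]^\ell$, let $u_j(z)=e_j/J(z)$, with $e_j$ taken at the minimizer for $z$. Define
$$\bar u_j(x)=\mathbb E_{Z\sim Q}\big[u_j(Z)\mid Z_{\le j}=x\big].$$
Each coordinate of $\bar u_j$ is a feature. Its evaluator completes $x$ using $Q$ and solves (2). This uses only the stored matrices and never calls an earlier feature.

---
**Algorithm 2: Learning $M_t$ from queries**

*Input:* an accuracy $\zeta\le1/2$.
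*Output:* a function $\tilde M_t:[d]^t\to\mathbb R$.

1. Set $\rho=(\zeta/(16k^2t))^2$, $\nu=\rho^2/(16dkt)$ and $\lambda=\nu^2$. Initialize each $\mathcal F_j$ with the constant feature $1$.
2. Query the Gram matrix of all columns of all $A_j$ and $B_{j,a}$. Take the nearest positive semidefinite matrix of rank at most $k$ in Frobenius norm, and factor it as $\hat V^T\hat V$, where $\hat V$ has $k$ rows. Read off $\hat A_j$ and $\hat B_{j,a}$. Let $\hat v_0$ be the first column of $\hat A_0$.
3. By sampling from $Q$, estimate $\beta=Q(J(Z)>\rho)$ to within $\rho$. If the estimate is at most $2\rho$, go to step 5.
4. For every $j$, append to $\mathcal F_j$ the coordinates of $x\mapsto\bar u_j(x)$. If $j<\ell$, also append those of $x\mapsto\bar u_{j+1}(xa)$ for every $a$. Return to step 2.
5. For each string $u$ of length $t-2\ell\in\{0,1\}$, query the entries of $H_u=A_\ell^TD_uA_\ell$. With $\hat c(x)=Q(x)c(x)1\{x\text{ is good}\}$, return
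$$\tilde M_t(xuy)=\hat c(x)^T\hat H_u\,\hat c(y),\qquad |x|=|y|=\ell.$$

---

**Theorem 4.** *There is an absolute integer $C_0$ with the following property. If all queries are answered with tolerance $(\zeta/(dkt))^{C_0}$, then with probability at least $1-\delta$, Algorithm 2 stops in time $\mathrm{poly}(d,k,t,1/\zeta,\log(1/\delta))$ and $\|\tilde M_t-M_t\|_1\le\zeta$. Its queries and $\tilde M_t$ can be evaluated within the same time bound.*

The proof is in Appendix C. With exact matrices and zero residuals, induction on $j$ gives $Q(x_{\le j})A_jc_j=v(x_{\le j})$. Small residuals perturb this identity only additively. If the residuals are often large, we show that step 4 finds a direction of $\mathbb R^k$ that the current features barely cover. This can happen only polynomially many times.

#### 2.1.3 Combining the Methods

*Proof of Theorem 1.* Put
$$Y=8dkL^3K_L/\epsilon,\qquad \zeta=Y^{-2},\qquad r=3C_0,\qquad \tau=Y^{-r}.$$
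Then $\tau\le(\zeta/(dkt))^{C_0}$ for every $t\le L$. We construct $\tilde M_1,\dots,\tilde M_L$ in order, each with $\ell_1$ error at most $\zeta$.

Given $\tilde M_1,\dots,\tilde M_{t-1}$, define a distribution on $[d]^{t-1}$ by
$$\hat M(\cdot\mid x)=\mathcal N\big((\tilde M_{|x|+1}(xa))_{a\in[d]}\big).$$
By Lemma 8 in Appendix A, $\mathrm{TV}(\hat M,M_{t-1})\le\epsilon_0:=L\zeta$. Since $\alpha\le K_L$, we have $4\alpha t\epsilon_0\le1/(2Y)$ and $4t^2\epsilon_0\le1/2$. So Theorem 2 applies, with bias at most $\tau/2$.

Answer each query $f$ by averaging $R\sigma f(X)$ over $O(R^2\tau^{-2}\log(1/\delta'))$ fresh runs of Algorithm 1. By Hoeffding's inequality, the answer has tolerance $\tau$ except with probability $\delta'$. Theorem 4 now supplies $\tilde M_t$.

After stage $L$, the same definition of $\hat M$ gives $\mathrm{TV}(\hat M,M_L)\le L\zeta\le\epsilon$. Each $\tilde M_t$ is evaluated from its own stored matrices, and $r$ is constant, so all costs are polynomial. A union bound over the queries and stages completes the proof. ∎

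## 3 Specific Tasks

### 3.1 The Distribution of Documents

**Theorem 5.** *In time $\mathrm{poly}(d,k,1/\epsilon,\log(1/\delta))\,(2L)^{O(1+\alpha)}$, one can construct from length-$L$ documents a sampler whose law is within total variation $\epsilon$ of $P_L$, with probability at least $1-\delta$.*

*Proof.* Apply Theorem 1 with accuracy $\epsilon/L$. Seat $L$ positions by the restaurant process, and fill each table with a prefix of an independent draw from $\hat M$. There are at most $L$ tables, and each contributes error at most $\epsilon/L$. ∎

### 3.2 The Topics

**The metric:** Let $\vartheta=\sum_iw_i\delta_{\mu_i}$. The transportation distance $W(\vartheta,\vartheta')$ is the minimum of $\mathbb E\,\mathrm{TV}(\mu,\mu')$ over couplings of $\mu\sim\vartheta$ and $\mu'\sim\vartheta'$. It remains meaningful when topics nearly coincide or have tiny weights. If $W(\hat\vartheta,\vartheta)\le\epsilon$, then each $\mu_i$ is within $\epsilon/w_i$ of an atom of $\hat\vartheta$.

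**Theorem 6.** *Under either condition below, one can compute $\hat\vartheta$ with at most $k$ atoms such that $W(\hat\vartheta,\vartheta)\le\epsilon$ with probability at least $1-\delta$. We suppress factors polynomial in $\log(1/\delta)$.*

*(a) The topics are arbitrary, and $L\ge m:=\lceil338\,\epsilon^{-2}\log k\rceil$. The time and the number of documents are*
$$\mathrm{poly}(d,k)\,\epsilon^{-O(1+\alpha)}.$$
*For fixed $\epsilon$, they are also at most $\mathrm{poly}(d)\,(2+\alpha/\log k)^{O(\log k)}$.*

*(b) The topics are pairwise at total variation distance at least $\Delta$, and $L\ge m:=1+\lceil2\Delta^{-2}\log(13k/\epsilon)\rceil$. The time and the number of documents are*
$$\mathrm{poly}(d,k,1/\epsilon)\,(2/\Delta)^{O(1+\alpha)}.$$

The algorithm learns $M_m$, samples prefixes from the learned model, and clusters their next-word distributions. Appendix D gives the proof.

### 3.3 Lower Bounds

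**Theorem 7.** *Let $k\ge8$, $d\ge2\log k$ and $\epsilon\le1/400$. Suppose an estimator uses $N$ documents of length $L$, and achieves $W(\hat\vartheta,\vartheta)\le\epsilon$ with probability at least $2/3$ for every model with at most $k$ topics and concentration $\alpha$.*

*(a) Let $n=\lfloor\log k\rfloor$. If $L\le n/(2\cdot10^5\epsilon^2)$, then*
$$N\ge\frac1{6L}\Big(\frac{n}{10^5\,\epsilon^2L}\Big)^{n/20}.$$

*(b) Let $\alpha\ge16$ and $n=\lfloor\min\{\alpha/8,\log k\}\rfloor$. For every $L$,*
$$N\ge\frac1{3\alpha}\Big(\frac{\alpha}{40000\,\epsilon^2n}\Big)^{n/20}.$$

We prove this in Appendix E. Together with Theorem 6, it has three consequences for $2\log k\le d\le\mathrm{poly}(k)$ and sufficiently small $\epsilon$.

- For $\epsilon\ge k^{-O(1)}$, documents of length $o(\epsilon^{-2}\log k)$ force a superpolynomial sample size.
- For $16\le\alpha\le\log k$, the complexity is $\epsilon^{-\Theta(\alpha)}$, up to factors polynomial in $k$.
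- For fixed $\epsilon$ and $\alpha\ge8\log k$, it is $(\alpha/\log k)^{\Theta(\log k)}$. Polynomial time is therefore attainable exactly when $\alpha=O(\log k)$.

### 3.4 Comparison

The bounds of Anandkumar et al. [2012, 2014] are polynomial in the inverse of the smallest singular value of the topic matrix, and give nothing when it is zero. Ours do not involve it. When the topics are well conditioned, their algorithms remain preferable: they need only three words per document and tolerate large $\alpha$.

The earlier algorithms for arbitrary topics in Section 1.1 have exponential dependence on $k$, and use documents whose length is at least linear in $k$. For bounded $\alpha$, Theorem 6 makes the first polynomial and the second logarithmic. This is consistent with the exponential lower bound of Rabani et al. [2014], since our document length also grows with the required accuracy.

## 4 Conclusion and Discussion

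For bounded concentration, LDA is learnable in polynomial time with no condition on its topics. What limits topic recovery in the worst case is the document length and the concentration. Our polynomials have large degree, and we make no claim of practicality.

Two gaps remain. Our bounds for topic recovery do not match when $\alpha\gg\log k$ and $\epsilon\to0$ simultaneously. Also, Theorem 7 does not apply to density estimation, so the dependence on $\alpha$ in Theorem 5 may be removable.

## Appendix A: Moment Identities and Elementary Bounds

**Proof of (1).** Write $(a)_s=a(a+1)\cdots(a+s-1)$. For nonnegative integers $c_i$ summing to $s$, the Dirichlet moments are $\mathbb E\prod_i\theta_i^{c_i}=\prod_i(\alpha w_i)_{c_i}/(\alpha)_s$. With $y_i=\langle\mu_i,z\rangle$, this gives
$$g_sP_s(z)=g_s\,\mathbb E\langle\theta,y\rangle^s=\sum_{c_1+\dots+c_k=s}\ \prod_i\frac{(\alpha w_i)_{c_i}\,y_i^{c_i}}{c_i!}.$$
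Summing over $s$ yields $G=\prod_i(1-y_i)^{-\alpha w_i}$. Its logarithm is $\alpha\sum_{s\ge1}\sum_iw_iy_i^s/s=\Lambda$. ∎

**Lemma 8.** *(i) If $p$ is a distribution on $[d]$, $b\ge0$ and $h\in\mathbb R^d$, then $b\,\mathrm{TV}(p,\mathcal N(h))\le\|bp-h\|_1$.*

*(ii) For distributions $F,F'$ on $[d]^t$,*
$$\mathrm{TV}(F,F')\le\sum_{|x|<t}F(x)\,\mathrm{TV}\big(F(\cdot\mid x),F'(\cdot\mid x)\big).$$

*Proof.* (i) Since $h_+=\|h_+\|_1\,\mathcal N(h)$,
$$\|bp-b\,\mathcal N(h)\|_1\le\|bp-h_+\|_1+\big|\|h_+\|_1-b\big|\le2\|bp-h\|_1.$$
(ii) Couple the next words optimally for as long as the strings agree. The term for $x$ bounds the probability that the first disagreement comes directly after $x$. ∎

Below, $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices.

**Lemma 9.** *With sums over all strings of any fixed length, and for any $e,e'\in\mathbb R^k$,*
$$\sum_x\|D_x\|\le k,\qquad\sum_x\|v(x)\|\le\sqrt k,\qquad\sum_{x:M(x)>0}\frac{\|v(x)\|^2}{M(x)}\le k,\qquad\sum_x|\langle e,D_xe'\rangle|\le\|e\|\|e'\|.$$

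*Proof.* The $D_x$ are nonnegative diagonal matrices summing to $I$. The first bound follows from $\|D_x\|\le\operatorname{tr}D_x$. The second follows from $\sum_x\|v(x)\|_1=\sum_i\sqrt{w_i}$. For the third, $w_i(D_x)_{ii}\le M(x)$ gives $\|v(x)\|^2\le M(x)\operatorname{tr}D_x$. The last sum is at most $\sum_i|e_ie_i'|$. ∎

## Appendix B: Analysis of the Unmixing Method

We prove Theorem 2. Work with polynomials in $z_1,\dots,z_d$, discarding all terms of degree above $t$. The sum of absolute coefficients, written $\|\cdot\|_1$, is submultiplicative. Polynomials without constant term are nilpotent, so the formal identities for $\exp$ and $\log$ hold. Write $[F]_s$ for the degree-$s$ part of $F$, and put $U=Ge^{-\hat\Lambda}-1$.

**Step 1: what the algorithm samples.** The cycle index identity says that, if $y_b$ has degree $b$, then
$$\Big[\exp\sum_b y_b/b\Big]_s=\frac1{s!}\sum_{\pi\in S_s}\ \prod_{\text{cycles }c\text{ of }\pi}y_{|c|}.$$
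The table sizes for $s$ customers are distributed as the cycle lengths of a permutation $\pi$ drawn with probability $\alpha^{\#\text{cycles}(\pi)}/(\alpha)_s$. Taking $y_b=-\alpha\hat M_b(z)$, with the convention $\hat M_t=0$, gives
$$[e^{-\hat\Lambda}]_s=g_s\,\mathbb E\prod_{\text{tables }c}\big(-\hat M_{|c|}(z)\big).$$

Associate to one repetition of step 2 the monomial of its collected words, multiplied by $(-1)^{\#\text{tables}}$, or by zero if a table has size $t$. By the last display and (1), its expectation is $U/\kappa$. The repetitions are independent, so
$$R\,\mathbb E[\sigma z_{X_1}\cdots z_{X_t}]=\frac t\alpha\Big[\sum_{j=1}^r\frac{(-1)^{j-1}}jU^j\Big]_t. \tag{4}$$

**Step 2: the bias.** Write $\Lambda-\hat\Lambda=E+(\alpha/t)M_t(z)$, where $E$ has only degrees $1,\dots,t-1$. Then $\|E\|_1\le2\alpha t\epsilon_0\le1/4$, and hence
$$\|e^E-1\|_1\le b:=4\alpha t\epsilon_0\le1/2.$$
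The product of $M_t(z)$ with any polynomial without constant term vanishes. Therefore $U=(e^E-1)+(\alpha/t)M_t(z)$, and $U^j=(e^E-1)^j$ for all $j\ge2$.

Since $\log(1+U)=\Lambda-\hat\Lambda$, extending the sum in (4) to all $j$ gives exactly $M_t(z)$. The omitted terms have norm at most
$$\frac t\alpha\sum_{j>r}\frac{b^j}j\le\frac t\alpha\,b^{r+1}=4t^2\epsilon_0(4\alpha t\epsilon_0)^r.$$
Both $M_t$ and the signed measure $x\mapsto R\,\mathbb E[\sigma1\{X=x\}]$ are invariant under permuting positions. So their $\ell_1$ distance equals that of their polynomials, which proves the bound for every query.

**Step 3: the weight.** We have $\log K_t\le\alpha t$, so $\kappa\le K_t^2\log K_t^2\le2\alpha tK_t^2$. Hence
$$R\le(t/\alpha)\,r\kappa K_t^{2(r-1)}\le2rt^2K_t^{2r}.\qquad∎$$

## Appendix C: Analysis of the Feature Method

Let $T=\lceil Ckt\log(dkt/\rho)\rceil$ for a sufficiently large absolute constant $C$. We will show that step 4 runs fewer than $T$ times, so the algorithm may abort otherwise. Each run adds at most $2dk$ features to each list. Thus step 2 involves at most $n=t(d+1)(1+2dkT)$ columns. Put
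$$\eta=\frac{\rho^2\lambda}{3dn},\qquad\tau=\frac{\eta^2}{3nk}.$$
Then $\tau\ge(\zeta/(dkt))^{C_0}$ for an absolute $C_0$. Assume that all answers have tolerance $\tau$. Assume also that all estimates in step 3 are correct; this holds with probability $1-\delta$ using $O(\rho^{-2}\log(T/\delta))$ draws for each.

### C.1 Coordinates

**Lemma 10.** *Let $V$ be the matrix of true columns in step 2. There is an orthogonal $O$ with $\|\hat V-OV\|_F\le\eta$.*

*Proof.* Put $\Gamma=V^TV$ and $\hat\Gamma=\hat V^T\hat V$. Since $\Gamma$ is a candidate in the projection of step 2, $\|\hat\Gamma-\Gamma\|_F\le2n\tau$. The difference has rank at most $2k$, so its nuclear norm satisfies $\|\hat\Gamma-\Gamma\|_*\le3nk\tau=\eta^2$.

Polar decomposition gives $\|V\hat V^T\|_*=\|\Gamma^{1/2}\hat\Gamma^{1/2}\|_*\ge\operatorname{tr}(\Gamma^{1/2}\hat\Gamma^{1/2})$. Hence
$$\min_O\|\hat V-OV\|_F^2=\operatorname{tr}\Gamma+\operatorname{tr}\hat\Gamma-2\|V\hat V^T\|_*\le\|\Gamma^{1/2}-\hat\Gamma^{1/2}\|_F^2\le\|\Gamma-\hat\Gamma\|_*.$$
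The last step is the inequality of Powers and Størmer [1970], valid for any two positive semidefinite matrices. ∎

When analyzing a round, we replace $v(x)$ by $Ov(x)$ and $D_a$ by $OD_aO^T$. This preserves Lemma 9 and the determinants used below. So we may assume that $\hat A_j$, $\hat B_{j,a}$ and $\hat v_0$ are within $\eta$ of their targets. In particular $\hat v_0\ne0$, so $J>0$.

### C.2 Small Residuals Give an Accurate Output

**Lemma 11.** *If $\beta\le3\rho$, then step 5 returns $\tilde M_t$ with $\|\tilde M_t-M_t\|_1\le\zeta$.*

*Proof.* **Good strings.** Let $x$ be good, of length $s\le\ell$. Its minimizer in (2) has $\|e_j\|\le\rho$ and $\|c_j\|\le1/\lambda$. Let $e_j^*$ be the residuals of the same $c_j$ under the true matrices. Since $q_j\ge\rho/d$,
$$\|e_j^*\|\le\rho+\frac{2d\eta}{\rho\lambda}\le2\rho.$$
By the definition of $e_j^*$, we have $A_0c_0=v_0-e_0^*$ and
$$Q(x_{\le j})A_jc_j=D_{x_j}\,Q(x_{<j})A_{j-1}c_{j-1}-Q(x_{\le j})e_j^*.$$
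Unrolling this recursion gives
$$v(x)-Q(x)A_sc(x)=\sum_{j=0}^sQ(x_{\le j})\,D_{x_{>j}}e_j^*.$$
The residuals depend on all of $x$, but we use only the bound on their norms. Summing separately over $x_{\le j}$ and $x_{>j}$, Lemma 9 gives
$$\sum_{|x|=s,\ x\text{ good}}\|v(x)-Q(x)A_sc(x)\|\le2\rho kt. \tag{5}$$

**Bad strings.** For good $x$ of length $s<\ell$, the bound $\|B_{s,a}\|\le\sqrt n$ gives
$$|h_a(x)-\langle v_0,D_aA_sc(x)\rangle|\le(2+\sqrt n)\,\eta/\lambda\le\rho/d.$$
Combining this with (5) and the last bound of Lemma 9,
$$\sum_{|x|=s,\ x\text{ good}}\ \sum_a|Q(x)h_a(x)-M(xa)|\le3\rho kt.$$
Positive scaling does not change $\mathcal N$. So Lemma 8(i) and (3) give
$$\sum_{|x|=s,\ x\text{ good}}M(x)\,\mathrm{TV}\big(M(\cdot\mid x),Q(\cdot\mid x)\big)\le4\rho kt.$$

Every prefix of a good string is good, because its objective in (2) is a partial sum of the longer objective. Couple $X\sim M_\ell$ and $Z\sim Q$ as in Lemma 8(ii). If $X$ is bad, then either $Z$ is bad or the two first disagree directly after a good prefix. Thus
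$$M_\ell(\text{bad})\le\beta+4\rho kt^2\le7\rho kt^2.$$
Cauchy–Schwarz and Lemma 9 give $\sum_{x\text{ bad}}\|v(x)\|\le kt\sqrt{7\rho}$. Writing $\hat v(x)=A_\ell\hat c(x)$ and adding (5), we obtain
$$\xi:=\sum_{|x|=\ell}\|v(x)-\hat v(x)\|\le5kt\sqrt\rho=\frac{5\zeta}{16k}.$$

**Joining the halves.** By Lemma 9,
$$\sum_{x,u,y}\big|\langle v(x),D_uv(y)\rangle-\langle\hat v(x),D_u\hat v(y)\rangle\big|\le\xi(2\sqrt k+\xi)\le\frac{15}{16}\zeta.$$
The second inner product equals $\hat c(x)^TH_u\hat c(y)$. Since $\sum_x\|\hat c(x)\|\le1/\lambda$ and $\|\hat H_u-H_u\|\le n\tau$, replacing $H_u$ by $\hat H_u$ adds at most $dn\tau/\lambda^2\le\rho\le\zeta/16$. ∎

### C.3 Large Residuals Give a New Direction

Define the potential
$$\Phi=\prod_{j=0}^{\ell}\det\big(I+\nu^{-2}A_jA_j^T\big).$$

**Lemma 12.** *If $\beta>\rho$, then step 4 multiplies $\Phi$ by at least $3$.*

*Proof.* Terms with index $\ell+1$ are understood to be zero. For $z\in[d]^\ell$, the first-order conditions of (2) are
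$$\hat A_j^Te_j-q_{j+1}^{-1}\hat B_{j,z_{j+1}}^Te_{j+1}=\lambda^2c_j. \tag{6}$$
Taking the inner product with $c_j$ and summing over $j$ gives $J(z)^2=\langle e_0,\hat v_0\rangle$. Thus $J(z)=\langle u_0(z),\hat v_0\rangle$. Since $\|u_j\|\le1$ and $\mathbb E_QJ>\rho^2$,
$$\langle\bar u_0,v_0\rangle\ge\rho^2-\eta\ge\rho^2/2. \tag{7}$$

Divide (6) by $J(z)$. The right side then has norm at most $\lambda$. Now average over $Z\sim Q$ given $Z_{\le j}=x$. The probability of the next word cancels $q_{j+1}^{-1}$, leaving
$$\Big\|\hat A_j^T\bar u_j(x)-\sum_a\hat B_{j,a}^T\bar u_{j+1}(xa)\Big\|\le\lambda.$$
Put $y_j(x)=\bar u_j(x)-\sum_aD_a\bar u_{j+1}(xa)$. Passing to the true matrices, we get for every $x$
$$\|A_j^Ty_j(x)\|\le\lambda+(d+1)\eta\le2\lambda. \tag{8}$$

Since $D_a$ is symmetric and $D_av(x)=v(xa)$, the sum $\sum_j\sum_{|x|=j}\langle y_j(x),v(x)\rangle$ telescopes to $\langle\bar u_0,v_0\rangle$. By (7), some $j$ satisfies
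$$\sum_{|x|=j}\langle y_j(x),v(x)\rangle\ge\frac{\rho^2}{2t}=8dk\nu.$$

Let $\Pi$ project onto the eigenspaces of $A_jA_j^T$ with eigenvalue below $\nu^2$. By (8), $\|(I-\Pi)y_j(x)\|\le2\lambda/\nu=2\nu$. By Lemma 9, this part contributes at most $2\nu\sqrt k$ to the sum. Hence
$$\sum_{|x|=j}\langle y_j(x),\Pi v(x)\rangle\ge4dk\nu.$$

Let $b_1,\dots,b_k$ be the standard basis. The new features of length $j$ are $\phi_i(x)=\langle b_i,\bar u_j(x)\rangle$ and $\phi_{a,i}(x)=\langle b_i,\bar u_{j+1}(xa)\rangle$. The last sum equals
$$\sum_i\langle b_i,\Pi m(\phi_i)\rangle-\sum_{a,i}\langle D_ab_i,\Pi m(\phi_{a,i})\rangle.$$
There are at most $2dk$ terms, and $\|D_a\|\le1$. So some new feature $\phi$ has $\|\Pi m(\phi)\|\ge2\nu$. Appending it multiplies the $j$th determinant by
$$1+m(\phi)^T(\nu^2I+A_jA_j^T)^{-1}m(\phi)\ge1+\frac{4\nu^2}{2\nu^2}=3.$$
Appending the other features cannot decrease any determinant. ∎

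### C.4 Proof of Theorem 4

Step 4 runs only when $\beta>\rho$. Initially $\Phi\ge1$, and all columns have norm at most one. After $s$ runs, Lemma 12 therefore gives
$$3^s\le\Phi\le\big(1+(1+2dks)\nu^{-2}\big)^{kt}.$$
This fails at $s=T$ when $C$ is large enough. So the algorithm reaches step 5, at which point $\beta\le3\rho$ and Lemma 11 applies. Evaluating $Q$, a feature or $\tilde M_t$ requires $O(t)$ ridge regressions of polynomial size. ∎

## Appendix D: Topic Recovery

We prove Theorem 6, using only the first $m$ words of each document.

**Step 1: a pure prefix locates its topic.** Draw $S\sim w$, and then $X_1,\dots,X_m$ independently from $\mu_S$. We claim that
$$\mathbb E\,\mathrm{TV}\big(\mu_S,M(\cdot\mid X_{<m})\big)\le\epsilon/26. \tag{9}$$

For (a), consider the conditional mutual informations
$$I(S;X_j\mid X_{<j})=H(X_j\mid X_{<j})-H(X_1\mid S).$$
They are nonincreasing in $j$ by exchangeability, and their sum is at most $\log k$. The last one equals $\mathbb E\,\mathrm{KL}(\mu_S\,\|\,M(\cdot\mid X_{<m}))$, which is therefore at most $(\log k)/m$. Pinsker's and Jensen's inequalities bound the left side of (9) by $\sqrt{(\log k)/(2m)}\le\epsilon/26$.

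For (b), the distance in (9) is at most the posterior probability of the topics other than $S$. Write $p_i(x)=w_i\mu_i^{\otimes(m-1)}(x)$. The expectation of that posterior probability is
$$\sum_{i\ne j}\sum_x\frac{p_i(x)p_j(x)}{M(x)}\le\frac12\sum_{i\ne j}\sum_x\sqrt{p_i(x)p_j(x)}\le\frac k2(1-\Delta^2)^{(m-1)/2}\le\frac\epsilon{26}.$$
Here we used $M\ge2\sqrt{p_ip_j}$ and $\sum_a\sqrt{\mu_i(a)\mu_j(a)}\le\sqrt{1-\Delta^2}$.

**Step 2: using the learned model.** Apply Theorem 1 at length $m$, with accuracy $\epsilon'=\epsilon/106$. Draw a prefix $\hat X$ of length $m-1$ from $\hat M$, and put $y=\hat M(\cdot\mid\hat X)$.

By Lemma 8(i), replacing $M(\cdot\mid X_{<m})$ by $\hat M(\cdot\mid X_{<m})$ in (9) costs at most $2\epsilon'$. Coupling the two prefixes costs another $\epsilon'$. So $y$ can be coupled with $S$ so that $\mathbb E\,\mathrm{TV}(y,\mu_S)\le\epsilon/26+3\epsilon'$.

**Step 3: rounding to $k$ topics.** Draw $O((k+\log(1/\delta))/\epsilon'^2)$ independent copies of $y$. For the analysis, give each its coupled label $S$. With probability at least $1-\delta/2$, two things hold:

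- The average distance from a point to its labelled topic is at most $b=\epsilon/26+4\epsilon'$.
- The empirical law of the labels is within $\epsilon'$ of $w$ in total variation.

The empirical measure of the points is then within $b+\epsilon'$ of $\vartheta$ in $W$.

In each label class, choosing the point nearest its topic gives at most $k$ centres with average cost at most $2b$. The polynomial-time factor-$6$ approximation for metric $k$-median [Jain and Vazirani, 2001] therefore finds at most $k$ centres with average cost at most $12b$. Move each point's mass to its nearest centre, and call the result $\hat\vartheta$. Then $W(\hat\vartheta,\vartheta)\le13b+\epsilon'=\epsilon$.

**Step 4: running time.** Since $\sum_sg_sz^s=(1-z)^{-\alpha}$, every $z\in(0,1)$ gives $K_m\le z^{-m}(1-z)^{-\alpha}$.

- In (a), taking $z=1-\epsilon^2$ gives $K_m\le k^{O(1)}\epsilon^{-2\alpha}$.
- In (a), taking $z=m/(m+\alpha)$ gives $K_m\le(e(1+\alpha/m))^m$, which yields the bound for fixed $\epsilon$.
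- In (b), taking $z=1-\Delta^2/2$ gives $K_m\le(k/\epsilon)^{O(1)}(2/\Delta^2)^\alpha$. ∎

## Appendix E: Sample Complexity Lower Bounds

We prove Theorem 7. In each part we construct two models at transportation distance greater than $2\epsilon$. The estimator distinguishes them, so their document laws must satisfy
$$N\cdot\mathrm{TV}(P_L,P_L')\ge1/3. \tag{10}$$
Regev and Vijayaraghavan [2017] matched moments in logarithmic dimension to prove lower bounds for Gaussian mixtures. We match them using cosets of a code.

### E.1 Two Sets of Topics

Let $h=\lceil n/10\rceil$. A Hamming ball of radius $h-1$ in $\{0,1\}^n$ has size $V<2^{n/2}$, because the binary entropy of $1/10$ is below $1/2$. Take a maximal linear code with minimum distance at least $h$. By maximality, the balls of radius $h-1$ around its words cover the cube, so it has at least $2^n/V$ words.

Its dual $\mathcal C$ has at most $V$ words. Since $V^2<2^n$, some coset $\mathcal C'$ is at distance at least $h$ from $\mathcal C$. Identify the cube with $\{\pm1\}^n$, and write $\chi_I(\sigma)=\prod_{j\in I}\sigma_j$. By duality,
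$$\mathbb E_{\mathcal C}\chi_I=\mathbb E_{\mathcal C'}\chi_I\qquad\text{whenever }|I|<h. \tag{11}$$

Use $2n\le d$ words, indexed by $(j,\pm)$. With $\gamma=50\epsilon$, define
$$\mu_\sigma(j,\pm)=\frac{1\pm\gamma\sigma_j}{2n}.$$
For $\sigma\in\mathcal C$ and $\sigma'\in\mathcal C'$, we have $\mathrm{TV}(\mu_\sigma,\mu_{\sigma'})\ge\gamma h/n\ge5\epsilon$.

### E.2 Short Documents

Let the two models have uniform weights on the topics indexed by $\mathcal C$ and by $\mathcal C'$. Let $f_\sigma$ be the density of $\mu_\sigma^{\otimes L}$ with respect to the uniform measure. In $L^2$ of that measure,
$$\langle f_\sigma,f_{\sigma'}\rangle=\Big(1+\gamma^2\frac{\langle\sigma,\sigma'\rangle}n\Big)^L=\sum_s\binom Ls\gamma^{2s}\Big(\frac{\langle\sigma,\sigma'\rangle}n\Big)^s.$$
The $s$th power on the right is an average of terms $\chi_I(\sigma)\chi_I(\sigma')$ with $|I|\le s$.

Put $y=eL\gamma^2/h$, so that $y\le10^5\epsilon^2L/n\le1/2$. By (11),
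$$\|\mathbb E_{\mathcal C}f_\sigma-\mathbb E_{\mathcal C'}f_\sigma\|_2^2\le4\sum_{s\ge h}\binom Ls\gamma^{2s}\le4\sum_{s\ge h}y^s\le8y^h.$$
Thus $\mathrm{TV}(M_L,M_L')\le2y^{h/2}$. A document has at most $L$ tables, so $\mathrm{TV}(P_L,P_L')\le2Ly^{h/2}$. Part (a) follows from (10).

### E.3 Large Concentration

Now give the topics indexed by $\mathcal C$, or by $\mathcal C'$, total weight $1/2$. In both models, spread the other half equally over the $2n$ topics supported on a single word. There are at most $2^{n/2}+2n\le e^n\le k$ topics, since $n\ge2$.

Each $\mu_\sigma$ is at distance at least $1/2$ from every single-word topic. So half of the second model's mass is at least $5\epsilon$ away from the support of the first, and $W\ge5\epsilon/2$.

**Reduction to one jump.** A Dirichlet vector is a normalized vector of independent gamma variables. So a document of any length is a randomized function of
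$$Y=\Gamma+\sum_i a_i\,\mu_{\sigma^{(i)}}.$$
Here $\Gamma$ has $2n$ independent $\mathrm{Gamma}(b,1)$ coordinates, with $b=\alpha/(4n)\ge2$. By the Poisson representation of gamma variables, the $a_i$ form a Poisson process on $(0,\infty)$ with intensity $(\alpha/2)a^{-1}e^{-a}\,da$. The marks $\sigma^{(i)}$ are independent and uniform on $\mathcal C$ in the first model, and on $\mathcal C'$ in the second.

Let $\psi(a)$ be the total variation distance between the laws of $\Gamma+a\mu_\sigma$ under these two choices of mark. Condition on the $a_i$, and change the marks one at a time. The $i$th change costs at most $\psi(a_i)$. The cost of the remaining tail tends to zero, because $\sum_ia_i<\infty$ and translation of a density is continuous in $L^1$. Taking expectations gives
$$\mathrm{TV}(P_L,P_L')\le\frac\alpha2\int_0^\infty\psi(a)\,\frac{e^{-a}}a\,da. \tag{12}$$

**The cost of one jump.** For fixed $\sigma$, the law of $\Gamma+a\mu_\sigma$ is a product $\bigotimes_jF^{\sigma_j}$ over the $n$ pairs of words. The laws $F^+$ and $F^-$ differ by a shift of $a\gamma/n$ in each of their two coordinates. The $\mathrm{Gamma}(b,1)$ density is unimodal and, by Stirling's bound, at most $b^{-1/2}$. Hence
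$$\mathrm{TV}(F^+,F^-)\le p:=\frac{2a\gamma}{n\sqrt b}.$$

Write $F^{\sigma_j}=\frac12(F^++F^-)+\frac{\sigma_j}2(F^+-F^-)$ and expand the product. The coefficient of $\chi_I(\sigma)$ has $L^1$ norm at most $p^{|I|}$. By (11), with $y=2\gamma/\sqrt b$,
$$\psi(a)\le\sum_{s\ge h}\binom nsp^s\le\sum_{s\ge h}\frac{(ay)^s}{s!}.$$
We have $y^2=40000\,\epsilon^2n/\alpha\le1/4$. Substituting in (12),
$$\mathrm{TV}(P_L,P_L')\le\frac\alpha2\sum_{s\ge h}\frac{y^s}s\le\alpha y^h.$$
Part (b) follows from (10) and $h\ge n/10$. ∎
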